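# Tree Axioms with Arbitrary Edge Weights: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference with a tree axiom rests on Kirchhoff's theorem, which allows a separate weight on every edge. We ask which sentences about the tree remain tractable when such weights are part of the input. We answer this for all sentences of counting monadic second-order logic, which contains $\mathbf C^2$, whose other predicates are unary or live on the tree edges and have fixed algebraic weights. More generally, we treat every algebraic-valued function $f$ on trees whose connection matrix has finite rank. Summing $f$ over the spanning trees of a weighted undirected graph is in FP if $f$ satisfies a local cancellation condition, which we call *finite type*, and is #P-hard otherwise. In particular, weighted counting of the spanning trees with a definable property is in FP if, on trees with sufficiently many internal vertices, the property depends only on the number of vertices. It is #P-hard for every other definable property.

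## 1. Introduction

Van Bremen and Kuželka [1] showed that weighted first-order model counting (WFOMC) for $\mathbf C^2$ remains polynomial in the domain size when one relation is required to be a tree. Their algorithm repeatedly calls a subroutine $\mathsf{TreeSum}(W,\mathcal F)$, which sums the spanning trees of a weighted graph $W$ that contain the edges $\mathcal F$. Every graph passed to it has a constant number of blocks of interchangeable vertices. The subroutine itself, being a determinant, needs no symmetry.

This suggests giving each potential tree edge its own weight, as one would to model a road network or the scores of a parser. With the empty sentence, Kirchhoff's theorem still applies. With a sentence saying that all degrees are at most two, we are counting Hamiltonian paths. *For which sentences does the matrix tree theorem survive?*

We give a complete answer for sentences whose auxiliary predicates are unary or confined to the tree edges. The spanning tree polynomial satisfies two simple second-order differential equations, one on three vertices and one on four. A sentence is tractable if, for some $k$, its own polynomial is annihilated by any $k$ of these operators acting on disjoint vertex sets. Otherwise it is #P-hard.

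The criterion is easy to apply. Weighted counting is #P-hard for spanning trees with an even number of leaves, with a perfect matching, or with diameter at most four. The friends-and-smokers network of [1], under the hard tree constraint, becomes #P-hard unless one of its two weights is zero. Fixed moments of the number of leaves of a random spanning tree are tractable, but its expected Wiener index is #P-hard.

## 2. Related Work

The tree axiom has been followed by axioms for forests, connectivity and acyclicity [2, 3], all with symmetric weights. Binary evidence is hard in general [4], and tractable for $\mathbf C^2$ when the evidence has bounded treewidth [5]. Closest to our question, Zou et al. [6] count labelled graphs of bounded treewidth with any monadic second-order property. They also exhibit a sentence for which counting forests becomes #P-hard once the input may forbid pairs. For trees, we determine exactly where hardness occurs under input edge weights.

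Outside lifted inference, Papadimitriou and Yannakakis [7] studied the problem of *finding* spanning trees of prescribed shapes. Jerrum [8] proved that counting subtrees is #P-complete, and McDonald and Satta [9] proved hardness for particular parsing models in which edges interact. We know of no earlier classification of the counting problem over a whole logic. Our theorem is similar in spirit to Curticapean's dichotomy [10], in which only immanants close to the determinant are tractable.

Several tools are borrowed. The algebra of Section 3.3 is the usual one attached to a connection matrix [11]. The four-point relation is known from the fermionic theory of spanning forests [12] and from the theory of groves [13], and networks of such relations obey the recurrence of the Martin invariant [14]. The term "finite type" is taken from Vassiliev's knot invariants.

## 3. Background

### 3.1. Sentences and Tree Functions

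A *tree function* is an isomorphism-invariant map from finite trees to algebraic numbers. We extend it by zero to all other multigraphs, and then linearly. We write $|T|$ for the number of edges of $T$, and call a vertex *internal* if its degree is at least two. For rooted trees $s,t$, the product $st$ identifies the roots, and $\deg s$ is the degree of the root.

**Definition 1.** A tree function $f$ has *finite rank* if the matrix $(f(st))_{s,t}$ has finite rank.

Let $\phi$ be a sentence of counting monadic second-order logic (CMSO) over $R$ and further unary and binary predicates. Call $\phi$ *tree-guarded* if, in all models of $\phi\wedge\mathsf{Tree}(R)$, each binary predicate holds only on $R$-edges and on pairs $(x,x)$. Fix algebraic predicate weights, with false binary atoms weighing 1. Let $f_\phi(T)$ be the total weight of the models whose $R$-tree is $T$.

The function $f_\phi$ has finite rank. Indeed, whether an expansion of $st$ satisfies $\phi$ depends only on the CMSO types of its two parts, and there are finitely many relevant types [15]. Its weight is a product of one factor for the root and one for each part.

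### 3.2. Spanning Tree Sums

For a fixed $f$, we study the problem of computing
$$\mathsf{TreeSum}_f(W,\mathcal F)=\sum_{T\supseteq\mathcal F} f(T)\prod_{uv\in T}W_{uv},$$
where $T$ ranges over the spanning trees of an undirected graph $W$ with rational weights. The edges in $\mathcal F$ are *forced*, and we omit $\mathcal F$ when it is empty. Unspecified edge weights are 1. Hardness is under polynomial-time Turing reductions. We use the #P-hardness of counting perfect matchings, also in bipartite graphs, and of counting directed Hamiltonian cycles [16].

**Lemma 1.** *The problem with forced edges, and with weights that are polynomials in a variable $z$ over a fixed number field, reduces to the problem with positive rational weights on all pairs and no forced edges.*

*Proof.* Write the weights as rational polynomials in $z$ and a generator of the field, and treat the generator as a variable. Multiply the forced weights by a variable $y$, and add a variable $x$ to the weight of every pair. Interpolate the sum on an integer grid in which $x$ is large enough to make all weights positive. Then set $x=0$ and take the coefficient of $y^{|\mathcal F|}$. ∎

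The proof uses only that the sum is a polynomial of small degree, so it applies to the variants below as well.

### 3.3. The Algebra of a Tree Function

Fix $f$ of finite rank. Let $A$ be the $\overline{\mathbb Q}$-span of the rooted trees, modulo those $x$ with $f(xt)=0$ for all $t$. It is a commutative algebra of finite dimension $D$, and every linear functional on it has the form $x\mapsto f(zx)$. All constants that we use lie in one number field.

A *character* is a unital algebra homomorphism $\chi:A\to\overline{\mathbb Q}$. There are idempotents $\varepsilon_\chi$ summing to 1 such that each $\varepsilon_\chi A$ is local. The radical $\mathfrak r$, on which all characters vanish, satisfies $\mathfrak r^D=0$.

Let $Ps$ be the tree $s$ with a new root joined to the old one. Since $f((Ps)t)=f(s(Pt))$, the map $P$ is well defined on $A$. Write $m_x$ for multiplication by $x$. A *context* is a tree with two ends, a top and a bottom, possibly equal. It acts on $A$ by attaching its argument at the bottom and rooting the result at the top. The contexts span the algebra $\mathcal C$ generated by $P$ and all $m_x$.

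To *decorate* a vertex with $x\in A$ is to attach the combination of rooted trees $x$ there. By Lemma 1, an oracle for $\mathsf{TreeSum}_f$ can handle a bounded number of decorations. In particular, it can compute the matrix of a weighted sum of spanning trees viewed as contexts.

## 4. Approach

We first define the criterion. We then identify two sources of hardness, one at vertices (Lemma 2) and one along paths (Lemma 3). In their absence, $f$ decomposes into functions that inspect only boundedly many edges (Lemma 4). We classify those functions in Lemmas 5 and 6, and assemble the pieces in Theorem 1.

### 4.1. Finite Type

Let $e_{uv}$ denote an edge, with multiplication meaning union. For distinct vertices, the *relations* are
$$\mathsf S_{abc}=e_{ab}(e_{ca}-e_{cb}),$$
$$\mathsf Q_{abcd}=e_{ab}(e_{cd}-e_{ca}-e_{da})-(e_{ca}-e_{cb})(e_{da}-e_{db}).$$
The two terms of $\mathsf S$ differ by a *slide*. Any two trees on the same vertices are connected by slides, because repeatedly sliding a vertex from its parent to its grandparent produces a star.

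**Definition 2.** A function $f$ has *finite type* if there is a $k$ such that $f(G\,r_1\cdots r_k)=0$ for every graph $G$ and all relations $r_1,\dots,r_k$ on pairwise disjoint sets of its vertices.

Equivalently, reading $e_{uv}$ as $\partial/\partial W_{uv}$, the product $r_1\cdots r_k$ annihilates the polynomial $\mathsf{TreeSum}_f(W)$. A function of $|T|$ alone has finite type with $k=1$. For $\mathsf S$ this is clear, and for $\mathsf Q$ it follows from (I1) in Section 4.5.

Call $f$ *tame* if it has finite type and $\mathsf{TreeSum}_f$ is in FP. Call it *wild* if it does not have finite type and $\mathsf{TreeSum}_f$ is #P-hard. We will show that every $f$ of finite rank is one or the other.

### 4.2. Characters

With the convention $0^0=1$, put
$$\chi_{\alpha,\rho}(s)=\alpha^{\deg s}\rho^{|s|-\deg s},\qquad \gamma_\rho=\chi_{\rho,\rho}.$$
Then $\chi_{0,\rho}=\gamma_0$ for every $\rho$, and $\chi_{\alpha,\rho}(Ps)=\alpha\gamma_\rho(s)$. So if $\chi_{\alpha,\rho}$ is a character and $\alpha\ne0$, then $\gamma_\rho$ is also a character.

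**Lemma 2.** *Suppose $f$ is not wild.*

1. *Every character has the form $\chi_{\alpha,\rho}$.*
2. *Let $\chi=\chi_{\alpha,\rho}$ and $\chi'=\chi_{\alpha',\rho'}$ be characters with $\alpha\alpha'\neq0$ and $\rho\ne\rho'$. Then every decorated tree carrying both $\varepsilon_\chi$ and $\varepsilon_{\chi'}$ has value zero.*

*Proof.* Let $\mu$ be either a character $\chi$ or, if part 2 fails, the function $(s,t)\mapsto\chi(s)\chi'(t)$. We view $\mu$ as a function on forests with one or two roots, one in each component, and as zero on other graphs. It is multiplicative under gluing at the roots.

In both cases, $\mu$ is a fixed linear combination of functions obtained from $f$ by attaching a fixed tree to the roots. For a character, this holds because it is a linear functional on $A$. In the second case, the offending tree defines a nonzero functional $\beta$ on the local algebra $\varepsilon_\chi A\otimes\varepsilon_{\chi'}A$. Choose $z$ with $\beta(z)=1$ in the highest power of the maximal ideal on which $\beta$ is nonzero. Then $\beta(z(x\otimes y))=\chi(x)\chi'(y)$. Consequently, summing $\mu$ over spanning forests reduces to $\mathsf{TreeSum}_f$, and $\mu$ has finite type if $f$ does.

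A *socket* is a weighted graph containing the roots, possibly with forced edges, together with numbers $\theta_u$ on its other vertices. Write $s+u$ for $s$ with a new leaf at $u$. Summing over the rooted spanning forests $s$ of the socket, put
$$\mu_i=\sum_s\mathrm{weight}(s)\sum_{u_1,\dots,u_i}\theta_{u_1}\cdots\theta_{u_i}\,\mu(s+u_1+\dots+u_i).$$
We claim that $\Delta=\mu_0\mu_2-\mu_1^2$ vanishes for every socket. Suppose that it does not.

*Hardness.* Glue copies of the socket at the roots, and add new vertices called *plugs*. To connect a plug to a copy with sign $\pm$, join it to each non-root vertex $u$ of that copy with weight $\pm z\theta_u$. The coefficient of $z^{\#\text{plugs}}$ retains exactly the forests in which every plug is a leaf.

If $\mu_0=0$, then $\mu_1\ne0$. Take $n$ copies and $n$ plugs, connected with sign $+$ according to a bipartite graph. Every copy must receive exactly one plug, so we obtain $\mu_1^n$ times the number of perfect matchings.

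If $\mu_0\ne0$, take a graph $H$ with $m$ edges and an even number $n$ of vertices. Use one plug per vertex and two copies per edge. Connect both endpoints of the edge to its first copy with sign $+$ and to its second with sign $-$. The pair contributes $\mu_0^2$, $0$ or $2\Delta$ when it receives zero, one or two plugs. We obtain $(2\Delta)^{n/2}\mu_0^{2m-n}$ times the number of perfect matchings of $H$.

*Type.* Consider one such pair with two plugs $c,d$, which has value $2\Delta\neq0$. The plugs contribute $(\sum_u\lambda_ue_{cu})(\sum_u\lambda_ue_{du})$ with $\sum_u\lambda_u=0$. This equals
$$-\sum_{u<v}\lambda_u\lambda_v(e_{cu}-e_{cv})(e_{du}-e_{dv}).$$
So $\mu$ is nonzero on some rooted forest multiplied by $(e_{cu}-e_{cv})(e_{du}-e_{dv})$, where $u,v$ are not roots. This factor acts as $-\mathsf Q_{uvcd}$, since adding $e_{uv}$ would close a cycle or join the roots. Gluing $k$ copies gives a nonzero value with $k$ disjoint relations. Thus $f$ is wild, a contradiction, and the claim holds.

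For part 1, take a tree $s$ as the socket. Polarizing in $\theta$ gives
$$\chi(s)\,\chi(s+u+v)=\chi(s+u)\,\chi(s+v).$$
By multiplicativity, this also holds when $u$ or $v$ is the root. Taking $u=v$ shows that $\chi(s)=0$ implies $\chi(s+u)=0$. If $\chi(s)\neq0$, the identity shows that $\chi(s+u)/\chi(s)$ is unchanged by deleting a non-root leaf other than $u$.

Let $p_j$ be the path with $j$ edges, rooted at an end. Put $\rho_{j+1}=\chi(p_{j+1})/\chi(p_j)$, or $\rho_{j+1}=0$ if $\chi(p_j)=0$. By induction, $\chi(s)$ is the product of $\rho_{\mathrm{depth}(v)}$ over the non-root vertices $v$.

Now take as the socket a forced path $p_j$, $j\ge1$, and a vertex $u$ joined to both of its ends, with $\theta$ the indicator of $u$. Then $\mu_i=\chi(p_j)(\rho_1\rho_2^i+\rho_{j+1}\rho_{j+2}^i)$, so
$$0=\Delta=\chi(p_j)^2\rho_1\rho_{j+1}(\rho_2-\rho_{j+2})^2.$$
If $\rho_2\ne0$, induction gives $\rho_j=\rho_2$ for all $j\ge2$. If $\rho_2=0$, the same holds by definition. Hence $\chi=\chi_{\rho_1,\rho_2}$.

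For part 2, take one vertex joined to both roots. Then $\mu_i=\alpha\rho^i+\alpha'\rho'^i$ and $\Delta=\alpha\alpha'(\rho-\rho')^2\ne0$, contradicting the claim. ∎

### 4.3. Paths

**Lemma 3.** *If $f$ is not wild, then $A$ has a basis in which $\mathcal C$ is upper triangular. At each diagonal position, the operators $m_x$ have entry $\chi(x)$ for some character $\chi$. The operator $P$ has either entry $0$, or entry $\rho\neq0$, in which case $\chi=\gamma_\rho$.*

*Proof.* Let $J$ be the span of the elements $t(Ps-Ps')$ with $|s|=|s'|$. It is an ideal of $A$, and $PJ\subseteq J$. By Lemma 2 every character vanishes on $J$, so $J$ is nilpotent. Put $J^0=A$.

Let $\mathcal N$ be the two-sided ideal of $\mathcal C$ generated by the operators $P(C-C')P$, where $C,C'$ are contexts with distinct ends and $|C|=|C'|$.

In both definitions, we may require that the two trees differ by one slide. Products of the resulting spanning elements are realized by weighted graphs: force the common edges, and give the two alternative edges of each slide the weights $1$ and $-1$.

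*Step 1: $\mathcal N$ is nilpotent.* Suppose not. A product of $k$ spanning elements of $\mathcal N$ contains $k$ disjoint slides, so $f$ does not have finite type. We show that $\mathsf{TreeSum}_f$ is #P-hard.

Since $\mathcal N$ is not nilpotent, the trace does not vanish on $\mathcal N^2\subseteq\mathcal CP\mathcal N$. Hence it does not vanish on $P\mathcal N$. Choose $i+j$ maximal such that
$$\operatorname{tr}(m_xPm_yN)\ne0\quad\text{for some }x\in J^i,\ y\in J^j,\ N\in\mathcal N.$$
By linearity, we can take $x,y,N$ to be realized by weighted graphs. Call the graph realizing $B=m_yNm_x$ a *block*. If the $N$-part of a block hangs from either of its ends, with anything attached at the other end, then the sum over its slide lies in $J$.

Take a loopless digraph on $\{1,\dots,n\}$. Create one block per vertex and one further vertex, the *sink*. For each arc $(u,v)$, add a *link* of weight $z$ from the bottom of block $u$ to the top of block $v$, or to the sink if $v=1$. View spanning trees as contexts from the top of block 1 to the sink, and compute the trace of their weighted sum. The coefficient of $z^n$ retains the trees in which every block is connected. Group these by their set of links.

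Fix such a set, and consider the path from the top of block 1 to the sink. It starts by crossing block 1. Suppose that an endpoint $p$ of a link on this path lies on a second link.

- If the second link is off the path, then a whole block hangs below it.
- If the second link is on the path, then the $N$-part of the block of $p$ hangs from $p$.

In either case $p$ acquires an extra factor from $J$. Rotating the trace, the group contributes $\operatorname{tr}(m_{x'}Pm_{y'}N')$ with $x'\in J^{i'}$, $y'\in J^{j'}$ and $i'+j'>i+j$. Here $N'\in\mathcal N$, because it includes the $N$-part of block 1. By maximality, this contribution is zero.

If there is no such $p$, the path alternates between blocks and links, and nothing else is attached to it. By connectivity it visits every block, so the links form a Hamiltonian cycle.

We have therefore computed $\operatorname{tr}((BP)^n)$ times the number of Hamiltonian cycles. Since $\operatorname{tr}(BP)\neq0$, a Vandermonde argument shows that $\operatorname{tr}((BP)^n)\ne0$ for one of any $D$ consecutive positive values of $n$. Splitting a vertex into two, joined by an arc, raises $n$ by one and preserves the count. So $f$ is wild, a contradiction.

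*Step 2: composition factors.* Let $V$ be a composition factor of the $\mathcal C$-module $A$. If $P$ vanishes on $V$, then $V$ is simple over the commutative algebra $A$, and so is one-dimensional.

Otherwise, $\mathcal C$ maps onto the simple algebra $\operatorname{End}V$ by Burnside's theorem. The contexts with distinct ends span a nonzero ideal, and hence span $\operatorname{End}V$. By Step 1, $\mathcal N$ vanishes on $V$, so each such context satisfies $PCP=P^{|C|+2}$ on $V$.

Let $r$ be the rank of $P$ on $V$. The space $P(\operatorname{End}V)P$ has dimension $r^2$. It is spanned by positive powers of $P$, and these span a space of dimension at most $r$. So $r=1$ and $P$ is not nilpotent. Write $P=\rho\,v\lambda$ with $\rho\neq0$, where $v$ is a vector and $\lambda$ is a covector with $\lambda(v)=1$.

Then $\lambda(Cv)=\rho^{|C|}$, so $C\mapsto\lambda(Cv)$ is a nonzero multiplicative linear functional on $\operatorname{End}V$. This forces $\dim V=1$. Taking $C=m_sP$ shows that $m_s$ acts as $\rho^{|s|}$. ∎

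We will repeatedly use the fact that a product of triangular operators vanishes if $D$ of its factors are strictly triangular.

### 4.4. Reduction to Pure Functions

**Definition 3.** Fix a nonempty set $X$ of terminals. A function $g$ on multigraphs containing $X$ is *pure of degree $k$* if it vanishes except on forests whose components all meet $X$, and on those forests
$$g(G)=\sum_{M\subseteq E(G),\ |M|\le k}\Phi(M,\pi_M).$$
Here $\pi_M$ is the partition of $X\cup V(M)$ by the components of $G-M$, and $\Phi$ is invariant under isomorphisms fixing $X$. We call the edges in $M$ *marked*.

The problem $\mathsf{TreeSum}_g$ sums $g$ over all weighted spanning subgraphs. The notions of finite type, tame and wild carry over unchanged.

Assume that $f$ is not wild. A *colouring* $\kappa$ assigns a character to each vertex. Let $f(T,\kappa)$ be the value of $T$ with each vertex $v$ decorated by $\varepsilon_v=\varepsilon_{\kappa(v)}$. Then $f(T)=\sum_\kappa f(T,\kappa)$. Let $f_0(T)$ be the part of this sum in which all colours have the form $\chi_{\alpha,0}$.

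By Lemma 2, every other colouring of nonzero value has a unique *base* $\rho\ne0$ such that $\kappa(v)=\chi_{\alpha_v,\rho}$ for all $v$. Call $v$ *special* if $\alpha_v\ne\rho$, and *rigid* if $\alpha_v=0$. The *pattern* of $(T,\kappa)$ consists of $\rho$, the set $U$ of special vertices with their colours, and the set $F$ of edges of $T$ at rigid vertices.

**Lemma 4.** *If $f$ is not wild, there is a constant $K$ with the following properties.*

1. *The function $f_0$ vanishes on trees with more than $K$ internal vertices, and is tame.*
2. *Only patterns with $|U|,|F|\le K$ contribute to $f-f_0$. For each such pattern $p$ and each vertex $r\notin U\cup V(F)$, there is a pure function $g_p$ such that, whenever $(T,\kappa)$ has pattern $p$,*
$$f(T,\kappa)=\rho^{|T|}\prod_{v\in U,\ \alpha_v\ne0}(\alpha_v/\rho)^{\deg_T v}\;\cdot\;g_p(T-\text{rigid vertices}).\tag{1}$$
*The terminals of $g_p$ are $r$ and the non-rigid vertices of $U\cup V(F)$. Up to renaming terminals, only finitely many functions $g_p$ occur.*

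*Proof.* For part 1, decorate every vertex with the sum $\varepsilon$ of the idempotents of the characters $\chi_{\alpha,0}$. By Lemma 3, $m_\varepsilon Pm_\varepsilon$ is strictly triangular. So $f_0$ vanishes on trees containing a path with $D$ edges.

If a decorated subtree has value $x$ and at least one edge, then $\chi_{\alpha,0}(Px)=0$, so $\varepsilon Px\in\mathfrak r$. Hence $f_0$ also vanishes if some vertex has $D$ internal neighbours. Together, these two facts bound the number of internal vertices.

Many disjoint relations force many disjoint edges, and so many internal vertices. Thus $f_0$ has finite type. To compute $\mathsf{TreeSum}_{f_0}$, enumerate the internal vertices and the tree on them. The remaining vertices choose their neighbours independently, and a polynomial in at most $K$ variables records the number of leaves at each internal vertex.

For part 2, divide $P$ and every $\alpha_v$ by $\rho$, which removes the factor $\rho^{|T|}$. Writing $\gamma=\gamma_\rho$, we now have $\kappa(v)(Px)=\alpha_v\gamma(x)$, with $\alpha_v=1$ at non-special vertices.

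Root $T$ at any vertex $r$. The subtree at $v$ has value $x_v=\varepsilon_v\prod_uPx_u$, where $u$ ranges over the children of $v$. By induction, $\gamma(x_v)$ is 1 if this subtree has no special vertex, and 0 otherwise. Split each factor as
$$\varepsilon_vPx_u=L_vx_u+\alpha_v\gamma(x_u)\varepsilon_v,\qquad L_vx:=\varepsilon_v(Px-\alpha_v\gamma(x))\in\mathfrak r.$$
Expanding from the root downwards gives
$$f(T,\kappa)=\sum_S f(y_r)\prod_{v\in S}\alpha_v^{\deg_Tv-\deg_Sv},\qquad y_v=\varepsilon_v\prod_{u\text{ child of }v\text{ in }S}L_vy_u.\tag{2}$$
Here $S$ ranges over the subtrees containing $r$ and $U$.

Call $r$, the special vertices, and the leaves and branching vertices of $S$ its *nodes*. If $u$ has a child in $S$, then $y_u\in\mathfrak r$, so $L_vy_u=m_{\varepsilon_v}Pm_{\varepsilon_u}y_u$. By Lemma 3, this operator is strictly triangular if $u$ or $v$ is special. A branching vertex multiplies by an element of $\mathfrak r$, which is also strictly triangular.

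So in a nonzero term, each path from $r$ to a leaf of $S$ contains $O(D)$ nodes. Since $\mathfrak r^D=0$, each vertex has fewer than $D$ children in $S$. The number of nodes is therefore bounded, and so is $|U|$. All edges at a rigid vertex must lie in $S$, which bounds $|F|$.

Now take $r$ as in the statement, and mark all edges of $S$ at nodes. Every other edge of $S$ applies the operator $m_{\varepsilon_\gamma}Pm_{\varepsilon_\gamma}$, which is triangular with diagonal entries 0 and 1. Write its Jordan decomposition as $E+E'$, where $E$ is idempotent and $E'$ is strictly triangular. Both are polynomials in the operator.

Expand again, and also mark the edges that receive $E'$. A nonzero term has fewer than $D$ such edges on each path from $r$, so its set $M$ of marked edges has bounded size. Each maximal stretch of unmarked edges of $S$ contributes $E$, whatever its length.

The set $M$ determines the term, since $S$ is the union of the paths from $r$ to $M$. Let $\pi_M$ be the partition of $\{r\}\cup V(M)$ by the components of $T-M$. Then $M$ occurs exactly when $U\subseteq V(M)$, the blocks of $\pi_M$ have size at most two, and no block of size two contains a node. The blocks of size two are the ends of the unmarked stretches.

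Thus $M$ and $\pi_M$ determine $S$ up to the lengths of these stretches. They therefore determine whether $M$ occurs, the value of $f(y_r)$ in the term, and the degrees $\deg_Sv$ for $v\in U$. Extracting the factors $\alpha_v^{\deg_Tv}$ for non-rigid $v$, and requiring $F\subseteq M$, turns (2) into (1). Whether a forest extends by $F$ to a tree is also determined by $M$ and $\pi_M$, and we set $\Phi=0$ when it does not. ∎

### 4.5. Pure Functions

A *patch* is a linear combination of multigraphs with common terminals. Its other vertices are *interior* and are not shared with any other patch. A *network* is a product of patches, which may share terminals. The weighted graph $W$ is the patch $\prod_{uv}(1+W_{uv}e_{uv})$.

The *shadow* of a multigraph is the partition of its terminals by components. It is 0 if there is a cycle or a component without a terminal. Extend this linearly, and write $\sim$ for equality of shadows. The shadow of a product depends only on the shadows of the factors. A patch is *null* if its shadow is 0. For example, $\mathsf S$ is null.

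**(Z)** *A pure function of degree $k$ vanishes on every network with $k+1$ null factors.*

To see this, group the terms by the marked edges and by the graphs chosen in the factors that contain them. In each group, some null factor has no marked edge. The summand depends on that factor only through its shadow, so the group cancels.

The shadow of $\mathsf Q_{abcd}$ is symmetric in its terminals:
$$\Omega=ab|cd+ac|bd+ad|bc-abc|d-abd|c-acd|b-bcd|a.$$
For a vector $\lambda$ on the vertices with sum zero, put $q(\lambda)=-\sum_{u<v}\lambda_u\lambda_ve_{uv}$. We need four identities.

- **(I1)** A term vanishes if two terminals of a factor $\mathsf Q$ are connected outside that factor.
- **(I2)** A term vanishes if a terminal of $\mathsf Q$ is interior to the product and lies on no edge outside that factor.
- **(I3)** $\mathsf Q_{abcd}\mathsf Q_{cda'b'}\sim2\mathsf Q_{aba'b'}$ when $c,d$ are interior to the product.
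- **(I4)** $q(\lambda)^2\sim2\sum_{\{a,b,c,d\}}\lambda_a\lambda_b\lambda_c\lambda_d\,\mathsf Q_{abcd}$.

For (I1), multiplying $\Omega$ by $e_{ab}$ leaves two positive and two negative copies of $abcd$. For (I2), deleting $d$ leaves each of $ab|c$, $ac|b$ and $bc|a$ once with each sign. For (I3), expand the first factor: by (I1) and (I2), only $ac|bd$ and $ad|bc$ survive. For (I4), a pair of disjoint edges has coefficient $2\lambda_a\lambda_b\lambda_c\lambda_d$. A block $abc$ has coefficient $2\lambda_a\lambda_b\lambda_c(\lambda_a+\lambda_b+\lambda_c)$, and the last factor is minus the sum of the other coordinates.

**Lemma 5.** *Let $\Lambda$ be a linear functional on partitions of four terminals with $\Lambda(\Omega)\ne0$. Evaluating $\Lambda$ on the shadow of a weighted graph is #P-hard.*

*Proof.* We first realize $\mathsf Q$ by a weighted graph. Join an interior vertex to the four terminals with weights $\lambda=(1,1,-1,-1)$. Its shadow is $\sum_{B\ne\emptyset}\lambda^B[B]$, where $\lambda^B=\prod_{u\in B}\lambda_u$ and the partition $[B]$ merges $B$. The singletons cancel, and the pairs give $-q(\lambda)$.

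Take two such vertices. The products of a pair and a triple sum to a multiple of $\sum_u\lambda_u=0$, and larger products vanish. So the shadow is that of $q(\lambda)^2\sim2\mathsf Q$.

Let $H$ have $m$ edges and an even number $n$ of vertices, all of which will be interior. Arrange $2m+1$ copies of $\mathsf Q$ in a row. The first two terminals of the first copy and the last two of the last copy are the terminals of the instance. Assign the edges of $H$ to the even-numbered copies. Around the copy assigned to $uv$, the row is
$$\mathsf Q_{ablh}\,(e_{lr}+e_{lu}e_{rv})\,\mathsf Q_{rhl'h'}\,(e_{l'r'}-e_{l'u}e_{r'v})\,\mathsf Q_{r'h'cd}.\tag{3}$$
To realize $e_{lr}\pm e_{lu}e_{rv}$, give these three edges the weights $z^2$, $z$ and $\pm z$. By (I2), both $l$ and $r$ need an edge. The coefficient of $z^{4m}$ therefore selects exactly the required terms.

Expand (3), with $a,b,c,d,u,v$ as terminals. Contracting an edge with an interior endpoint does not change the shadow. By (I3), the two mixed terms are $\pm2\mathsf Q_{abuh}\mathsf Q_{vhcd}$, and they cancel.

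The term using $u$ and $v$ twice is $-\mathsf Q_{abuh}\mathsf Q_{vhuh'}\mathsf Q_{vh'cd}$. By (I1), only the partitions $hv|uh'$ and $hh'|uv$ of its middle factor survive. Hence (3) has the same shadow as
$$\mathsf Q_{ablh}\,\big(2e_{lr'}e_{hh'}-e_{lu}e_{uh'}e_{hv}e_{vr'}-e_{lu}e_{uv}e_{vr'}e_{hh'}\big)\,\mathsf Q_{r'h'cd}.$$
Each of the three terms joins the outer copies by two disjoint paths. The first avoids $u$ and $v$, and the other two pass through both.

Make this replacement for all edges of $H$. Call an edge *used* if its second or third term is chosen. There are three cases.

- If the used edges miss a vertex of $H$, that vertex is isolated and the term vanishes.
- If they form a perfect matching, the paths contract and (I3) collapses the row. The matching contributes $2^{m-n/2}(-2)^{n/2}2^m\,\Omega$. The graphs in these terms have two fewer edges than vertices.
- If they cover $H$ but are not a matching, more than $n/2$ edges are used. The graphs then have at least as many edges as vertices, and the term vanishes.

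The shadow is therefore a known nonzero multiple of $\Omega$, times the number of perfect matchings of $H$. ∎

**Lemma 6.** *Every pure function $g$ is tame or wild.*

*Proof.* Let $g$ have degree $k$. We distinguish two cases.

*Case 1: for every $N$, some network with $N$ factors $\mathsf Q$ has nonzero value.* Let $j(N)$ be the largest number of additional null factors in such a network. This sequence is non-increasing, and lies in $\{0,\dots,k\}$ by (Z). So $j(N)=j(N+1)$ for some $N$.

Take a network of nonzero value with $N+1$ factors $\mathsf Q$ and $j(N)$ null factors. Replace one $\mathsf Q$ by an arbitrary patch on the same terminals. The value vanishes whenever that patch is null. It is therefore a functional $\Lambda$ of the shadow, with $\Lambda(\Omega)\ne0$.

The rest of the network is a fixed combination of graphs whose edges can be forced. So Lemma 5 shows that $\mathsf{TreeSum}_g$ is #P-hard. By (I3), a row of vertex-disjoint copies of $\mathsf Q$, joined by pairs of edges, has a nonzero multiple of $\Omega$ as its shadow. Hence $g$ does not have finite type, and is wild.

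*Case 2: for some $N$, every network with $N$ factors $\mathsf Q$ has value zero.* Call a patch an *error* if it is a null patch plus a multiple of $\mathsf Q$. By (Z), every network with $k+N$ error factors has value zero. In particular, $g$ has finite type.

We give a recursive algorithm for networks consisting of a weighted graph and fewer than $k+N$ errors, each of bounded size. Call the vertices in $X$ and the terminals of the errors *protected*. There are boundedly many of them.

We eliminate the unprotected vertices by polynomially many *moves*. Each move replaces a bounded patch by another, and their difference is an error. The change in value is thus a network of the same kind with one more error, which we evaluate recursively. The recursion has constant depth.

By Lemma 1, assume that all weights are positive. Identify $W$ with the quadratic form $\sum_{uv}W_{uv}(x_u-x_v)^2$. Under this identification, the coefficients of $q(\lambda)$ correspond to $(\sum_u\lambda_ux_u)^2$. Parallel edges can be merged by adding their weights.

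Let $c$ be unprotected, let $j\neq c$, and let $t\ne0$. We show how to perform the substitution
$$x_c\leftarrow tx_c+(1-t)x_j.\tag{4}$$
Take a new vertex $c'$, write $\delta_u$ for unit vectors, and put $\lambda=\delta_c-t\delta_{c'}-(1-t)\delta_j$. Then
$$q(\lambda)=t\,e_{cc'}+(1-t)\,e_{cj}-t(1-t)\,e_{c'j}.$$

1. Multiply the network by $t^{-2}q(\lambda)$. With $c'$ interior we have $q(\lambda)\sim t^2$, so the difference is null.
2. For each edge $ch$ of weight $w$ in turn, put $\nu=\delta_c-\delta_h$. Replace the edge by the at most three weighted edges given by the coefficients of $w\,q(\nu-\lambda)$. These avoid $c$, and by (I4) their product is $\sim1+w\,q(\nu-\lambda)$. Including the factor $q(\lambda)$ in the patch, the difference is $\sim w\,q(\lambda)(q(\nu)-q(\nu-\lambda))$. This is a linear combination of $q(\lambda)^2$ and the coefficient of $z$ in $q(\lambda+z\nu)^2$. At most four vertices are involved, so it is an error by (I4).
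3. Now $c$ occurs only in $q(\lambda)$, and with $c$ interior we have $q(\lambda)\sim1$. Delete this factor and $c$, and rename $c'$ to $c$.

Composing substitutions (4) with parameters $(t_i,j_i)$, $i=1,\dots,m$, gives
$$x_c\leftarrow\tau_mx_c+\sum_i(\tau_{i-1}-\tau_i)x_{j_i},\qquad \tau_i=t_1\cdots t_i,\quad\tau_0=1.$$
Put $w=\sum_jW_{cj}$ and $\bar x=\sum_j(W_{cj}/w)x_j$. Start with a protected vertex $j_1=r$ and $\tau_1=2$. Then run through all $j\ne c$, lowering $\tau$ by $W_{cj}/w$ each time. All $\tau_i$ lie in $[1,2]$, and the composite is $x_c\leftarrow x_c-x_r+\bar x$. Since
$$\sum_jW_{cj}(x_c-x_j)^2=w(x_c-\bar x)^2+\sum_{i<j}\frac{W_{ci}W_{cj}}{w}(x_i-x_j)^2,$$
the vertex $c$ is left with a single edge, to $r$, of weight $w$. A last move, with null difference, replaces $c$ and this edge by the scalar $w$.

The remaining weights are positive, and they form the Schur complement of the Laplacian. Successive Schur complements have entries that are ratios of minors, so all numbers have polynomial length. When only protected vertices remain, the network has bounded size and we evaluate it directly. Hence $g$ is tame. ∎

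### 4.6. The Dichotomy

**Theorem 1.** *Let $f$ be a tree function of finite rank, for example $f_\phi$ for a tree-guarded CMSO sentence $\phi$. If $f$ has finite type, then $\mathsf{TreeSum}_f$ is in FP. Otherwise it is #P-hard, even with positive weights and no forced edges.*

*Proof.* Suppose that $f$ is not wild. We show that it is tame. Graphs of bounded size affect neither property, so we may assume that the vertex $r$ of Lemma 4 always exists. There are polynomially many contributing patterns.

If $g_p$ is tame, so is the contribution of the pattern $p$. To compute it, delete the rigid vertices and absorb the factors of (1) into the edge weights. For finite type, note that only boundedly many disjoint relations meet $U\cup V(F)$. The other relations change neither the pattern nor these factors. By Lemmas 4 and 6, it now suffices to show that no $g_p$ is wild.

Suppose that $g_p$ is wild, with $|U|$ maximal. Given an instance $W$ for $g_p$, add the rigid vertices and force the edges $F$. Rescale the edge weights to cancel the factors in (1). Decorate $U$ with its idempotents and $r$ with $\varepsilon_{\gamma_\rho}$. An oracle for $\mathsf{TreeSum}_f$ computes the resulting sum.

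Expand this sum over the colours of the other vertices. Because of the decoration at $r$, every nonzero term has base $\rho$. The terms with no further special vertex sum to $\mathsf{TreeSum}_{g_p}(W)$. All other terms have patterns with more special vertices. By maximality their contributions are tame, and we can subtract them in polynomial time. So $\mathsf{TreeSum}_f$ is #P-hard.

The same expansion shows that $g_p$ would have finite type if $f$ did. Thus $f$ is wild, a contradiction. The restriction on the weights follows from Lemma 1. ∎

## 5. Applications

### 5.1. Combinatorics on Trees

**Corollary 1.** *Let $f$ be the indicator of a CMSO property of trees. Suppose that, for some $K$, the value $f(T)$ depends only on $|T|$ among trees with more than $K$ internal vertices. Then $\mathsf{TreeSum}_f$ is in FP. If there is no such $K$, it is #P-hard.*

*Proof.* If $K$ exists, then $f$ is a function of $|T|$ plus a function supported on trees with at most $K$ internal vertices. Both have finite type.

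Conversely, let $f$ have finite type. As $f$ takes two values and has finite rank, the rooted trees form a finite commutative monoid in $A$. Let the tree $\omega$ represent the product of all its idempotents. The multiples of $\omega$ in this monoid form a group, so $\omega A$ is semisimple.

Hence $f(\omega s)$ is a linear combination of characters that vanish on no tree. By Lemma 2, $f(\omega s)=\Psi(\deg s,|s|)$, where $\Psi(j,m)$ is a linear combination of terms $(\alpha/\rho)^j\rho^m$ with $\alpha\rho\ne0$.

Join the roots of two copies of $\omega$ by a long path, and add $j-1$ leaves at the first root. Rooting this tree at either copy shows that $\Psi(j,m)=\Psi(1,m)$ for $j\ge1$ and all large $m$. Since all bases are nonzero, this holds for all integers $j$ and $m$.

Put $f'(T)=f(T)-\Psi(1,|T|-|\omega|)$. This function has finite rank and finite type, and $\omega=0$ in its algebra. That algebra therefore has no character with $\alpha\rho\ne0$. By Lemma 4, $f'=f'_0$ vanishes on trees with many internal vertices. ∎

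For example, diameter at most three is tractable and diameter at most four is hard. The parity of the number of leaves and the existence of a perfect matching are also hard.

Numerical functions allow more tractable cases. The $j$-th power of the number of leaves has finite type: for each $j$-tuple of vertices, one of any $j+1$ disjoint relations avoids the tuple and cancels its contribution. The same argument applies to $\sum_vx^{\deg v}$. Distances behave differently.

**Corollary 2.** *Let a spanning tree of a positively weighted graph be drawn with probability proportional to its weight. Computing its expected Wiener index, the sum of all pairwise distances, is #P-hard.*

*Proof.* Given a forest with terminals $a,b,c,d$, add a path of length $m$ from $a$ to $b$, and $m$ leaves at each of $c$ and $d$. If the result is a tree, its Wiener index is a polynomial in $m$ of degree at most three. Contracting the edges of the forest changes the index by $O(m^2)$. So the cubic coefficient is a functional $\Lambda$ of the shadow.

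Placing $c$ and $d$ at opposite ends of the path, rather than at the same end, raises the index by $m^3$. Hence $\Lambda(\Omega)=2$. Apply Lemmas 5 and 1. The normalizing constant is given by Kirchhoff's theorem. ∎

### 5.2. Markov Logic Networks over Trees

Consider a network in which only the endpoints of a tree edge interact. Given algebraic cell weights $b_i$ and a symmetric algebraic matrix $M$, its tree function is
$$f(T)=\sum_\sigma\prod_vb_{\sigma(v)}\prod_{uv\in T}M_{\sigma(u)\sigma(v)}.$$

**Corollary 3.** *For this $f$, $\mathsf{TreeSum}_f$ is in FP if $f(T)$ depends only on $|T|$, and is #P-hard otherwise. If $b>0$ and $M\ge0$, put $d_i=\sum_jM_{ij}b_j$. The first case then holds exactly when $d_i=d_j$ whenever $M_{ij}>0$.*

*Proof.* Conditioning on the cell of the root exhibits $A$ as a quotient of a subalgebra of a finite power of $\overline{\mathbb Q}$. So $A$ is semisimple, and $f$ is a linear combination of characters. If $f$ has finite type, root $T$ at a leaf. By Lemma 2, each character takes the value $\alpha\rho^{|T|-1}$, so $f(T)$ depends only on $|T|$. The converse is immediate.

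For the last claim, the values of the star and the path on four vertices differ by
$$\tfrac12\sum_{i,j}b_ib_jM_{ij}(d_i-d_j)^2.$$
If this vanishes, removing leaves one at a time gives $f(T)=\sum_ib_id_i^{|T|}$. ∎

Thus the $k$-coloured trees of [1] remain tractable. For friends-and-smokers with the hard tree constraint, assume that $e^{w_1}$ and $e^{w_2}$ are algebraic. Up to a factor depending on the domain size, $b=(e^{w_1},1)$, $M_{11}=M_{22}=1$ and $M_{12}=e^{-w_2}$. Then
$$d_1-d_2=(e^{w_1}-1)(1-e^{-w_2}).$$
So, with input edge weights, the partition function is in FP if $w_1w_2=0$ and is #P-hard otherwise.

## 6. Discussion

The restriction to finite rank leaves out some sentences covered by the symmetric algorithm of [1]. These place weights on pairs that are not adjacent in the tree, as the soft tree constraint does. Our proofs rely on multiplicativity under gluing, which such weights destroy. We leave their classification open.

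We have also taken the edge weights to be undirected. Our elimination procedure uses the symmetry of the Laplacian, so separate weights for the two orientations of an edge would need a new argument. On the hardness side, our reductions use weights, and we do not claim that they extend to unweighted simple graphs.

## 7. Conclusion

We determined which tree-guarded CMSO sentences, and more generally which tree functions of finite rank, can be summed over the spanning trees of an arbitrary weighted graph. Those of finite type are computable in polynomial time, and all others are #P-hard.
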